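# Blind Separation of Uncorrelated but Dependent Sources — Weak Recovery and the Mutual Information Needed to Hide a Source

Claude

*Autonomous unpublished manuscript*

## Abstract

Blind separation often succeeds on sources that are not independent. We study how much mutual information (MI) is needed to hide a source when the number $n$ of sources is large. The sources are uncorrelated, and their marginal laws $r_a$ belong to a fixed finite family with exponential moments. Their joint law is otherwise arbitrary. A source is *weakly recovered* if its correlation with one of $O(n)$ linear outputs is bounded away from zero. Let $\Gamma(r)$ be the least amount of side information that makes a variable with law $r$ conditionally Gaussian.

First, for every fixed $\gamma>0$, we give a polynomial-time algorithm whose missed sources satisfy $\sum\min\{\Gamma(r_a),1/\gamma\}\le \mathrm{MI}+\gamma n$ with high probability. Secondly, for symmetric marginals, we show that no method can improve this bound, even with unlimited data and time. For a common symmetric non-Gaussian marginal and MI at most $\varepsilon n$, the optimal guaranteed fraction of weakly recovered sources is therefore $(1-\varepsilon/\Gamma)_+$. For Laplace sources, $\Gamma\approx0.216$ nats.

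Finally, for bounded marginals of finite differential entropy, all but an arbitrarily small fraction of the sources are weakly recovered at any bounded MI per source. This last result allows correlated sources with a well-conditioned covariance matrix. The degree of the polynomial and the guaranteed correlation are not explicit.

## 1 Introduction

Suppose that we observe an unknown invertible linear mixture of $n$ signals. If the signals are independent and at most one is Gaussian, minimizing the MI of the outputs recovers them (Comon 1994). Real signals are rarely independent. Yang and Amari (1997) nevertheless separated dependent images with algorithms based on output cumulants. They suggested that this is possible because mixing usually raises the MI, and that prior knowledge must then choose among the results. Their explanation leaves a quantitative question open: how large can the MI of the sources be before the sources are lost?

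Most theory for dependent sources prescribes the form of the dependence. Examples are trees and clusters (Bach and Jordan 2003), dependent variances (Hyvärinen and Hurri 2004), restrictions on conditional means (Caiafa 2012; Ribot et al. 2025), and changes across domains (Xu et al. 2026). The MI is also used as a practical criterion for least dependent components (Stögbauer et al. 2004).

Other results treat perturbations of the independent model (Schell 2023; Buchholz and Schölkopf 2024). The closest algorithmic result is that of Kothari and Steurer (2017). Under moment and kurtosis conditions, they tolerate a small constant fraction of outliers. By Pinsker's inequality, this covers a *total* MI below a small constant. If every source interacts with a few others, however, the MI is of order $n$. We know of no earlier sharp result for unstructured dependence at this scale.

We show that each source has a price. If side information makes a group of symmetric sources conditionally Gaussian, their joint law can be given symmetries that conceal them. This costs $\Gamma(r)$ nats per source. The main theorem says that no kind of dependence hides sources more cheaply, even from a polynomial-time algorithm that uses only moments of bounded order. The algorithm returns a list of $O(n)$ candidate signals, from which prior knowledge may select.

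The key step is a conditional central limit theorem. Given a very noisy copy of the data, projections on any sufficiently spread family of directions are nearly Gaussian. The family may be adapted to the law of the data, unlike the uniformly random directions of Diaconis and Freedman (1984). The proof uses only polynomial identities and the Cauchy–Schwarz inequality in the direction variable, so it also applies to a semidefinite relaxation.

Several tools are borrowed. Conditioning on a noisy copy comes from stochastic localization (Eldan 2020; El Alaoui and Montanari 2022). Our information inequality is a relaxed form of the entropic Brascamp–Lieb inequality (Carlen and Cordero-Erausquin 2009). Choosing a relaxed solution of least norm follows Hopkins and Steurer (2017), Karmalkar et al. (2019), and Raghavendra and Yau (2020). Rounding by Gaussian contractions follows Ma et al. (2016) and Schramm and Steurer (2017).

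Section 2 describes the problem. Section 3 constructs hidden sources and states the main theorem. The algorithm is given in Section 4 and analyzed in Section 5. Section 6 computes examples, and Section 7 concludes. The rounding arguments are in the appendices.

## 2 Problem

Fix a finite set $\mathcal R$ of laws on the real line. Each has mean zero, variance one, and $Ee^{s|y|}<\infty$ for some $s>0$. Let $S=(S_1,\dots,S_n)^T$ have marginals $r_a\in\mathcal R$. Its MI, in nats, is

$$I(S)=D[P_S\,\|\,r_1\otimes\cdots\otimes r_n].$$

We observe independent copies of

$$X=AS,$$

where $A$ is an unknown non-singular matrix. We assume that $R=E[SS^T]$ satisfies

$$\Lambda^{-1}I_n\preceq R\preceq\Lambda I_n \tag{1}$$

for a fixed $\Lambda\ge1$. The main case is $\Lambda=1$, in which the sources are uncorrelated.

A separation method returns a list of nonzero filters $w_j\in\mathbb R^n$. It *$c$-recovers* source $a$ if $|\mathrm{corr}(w_j\cdot X,S_a)|\ge c$ for some $j$. Weak recovery means $c$-recovery with at most $n/c$ filters, where $c>0$ does not depend on $n$.

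Running times count real arithmetic operations, with Gaussian sampling and eigendecomposition available. For matrices and operators, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ denote the Frobenius inner product and norm.

## 3 Mutual Information vs Hidden Sources

### 3.1 The cost of conditional Gaussianity

We count point masses as Gaussian laws, and define

$$\Gamma(r)=\inf\{\,E\,D[\nu\,\|\,r]:\ \nu\text{ is a random Gaussian law with }E\nu=r\,\}\in[0,\infty]. \tag{2}$$

Equivalently, $\Gamma(r)$ is the infimum of the information that $(m,\sigma)$ carries about $y$, over all representations $y=m+\sigma g\sim r$ with an independent $g\sim N(0,1)$. This resembles the common information of Wyner (1975). Since the Gaussian laws form a closed set, Pinsker's inequality shows that $\Gamma(r)>0$ unless $r$ is Gaussian.

### 3.2 Hiding a set of sources

**Theorem 1.** *Assume that the laws in $\mathcal R$ are symmetric. For any marginals $r_a\in\mathcal R$ and any $U\subset\{1,\dots,n\}$, there are uncorrelated sources with these marginals and*

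$$I(S)\le1+\sum_{a\in U}\Gamma(r_a),$$

*and a random orthogonal matrix $A$, with the following property. Every method that returns $N$ filters, from any number of observations, satisfies*

$$E\sum_{a\in U}\max_j|\mathrm{corr}(w_j\cdot X,S_a)|\le|\mathcal R|\sqrt n+2n^{3/4}\sqrt{\log 2N}.$$

*Proof.* Let $d$ be a power of two in $(\sqrt n/2,\sqrt n]$. Let $H$ be a $d\times d$ Hadamard matrix, so that its entries are $\pm1$ and $HH^T=dI_d$. Divide $U$ into blocks of $d$ sources with a common law, leaving at most $|\mathcal R|d$ sources over. Make the blocks and all remaining sources independent.

For a block with law $r$, choose $(m,\sigma)$ attaining (2) within $1/n$. If $\Gamma(r)=\infty$, any representation will do. Define the block as

$$\zeta m\,He_J+\sigma G,$$

where $\zeta$ is a uniform sign, $J$ is uniform on $\{1,\dots,d\}$, and $G\sim N(0,I_d)$. These three variables and the pair $(m,\sigma)$ are independent.

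By symmetry the marginals are $r$, and the covariance is $(Em^2+E\sigma^2)I_d=I_d$. Given $(m,\sigma,\zeta,J)$, the coordinates are independent with laws $N(\pm m,\sigma^2)$. Convexity of the divergence bounds the MI of the block by $d(\Gamma(r)+1/n)$.

Let $A$ act on each block as $H\Delta H^T/d$, where $\Delta$ is diagonal with independent uniform signs, and as the identity elsewhere. It sends $He_J$ to $\pm He_J$, so $AS$ has the law of $S$ for every $\Delta$. The filters are therefore independent of $A$.

Normalize the filters to unit length. For $a$ in a block, the correlation $w_j^TAe_a$ is a sum of independent signs whose squared coefficients total at most $1/d$. The expected maximum of $N$ such absolute values is at most $\sqrt{2\log(2N)/d}$. Summing over $U$ proves the bound. ∎

### 3.3 No cheaper construction exists

The algorithm $(A_k)$ of Section 4 depends only on an even integer $k$ and on $\Lambda$. It is not given the marginals or the MI.

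**Theorem 2.** *Fix $\mathcal R$ and $\Lambda$ as in Section 2, and $0<\gamma<1$. For every sufficiently large even $k$ there is $c>0$ with the following property. Algorithm $(A_k)$ uses $n^{6k}$ observations, runs in time polynomial in $n$, and returns at most $n/c$ filters. Let $U$ be the set of sources that it does not $c$-recover. The following statements hold with probability tending to one as $n\to\infty$, uniformly in the law of $S$ and in $A$.*

*(i) If $\Lambda=1$, then*

$$\sum_{a\in U}\min\{\Gamma(r_a),1/\gamma\}\le I(S)+\gamma n. \tag{3}$$

*(ii) If the laws in $\mathcal R$ have bounded support and finite differential entropy, and $I(S)\le n/\gamma$, then $|U|\le\gamma n$.*

Theorem 2 does not require symmetry. For symmetric laws the two theorems match.

**Corollary 1.** *Consider uncorrelated sources with $I(S)\le\varepsilon n$ and a common symmetric non-Gaussian marginal $r\in\mathcal R$.*

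*(a) The supremum of the fractions of sources whose weak recovery can be guaranteed, with probability tending to one, is*

$$\big(1-\varepsilon/\Gamma(r)\big)_+ .$$

*Every smaller fraction is attained in polynomial time.*

*(b) For a single $n\times n$ de-mixing matrix, consider the mean absolute correlation between outputs and sources under the best permutation. Its expectation can be guaranteed to stay away from zero if and only if $\varepsilon<\Gamma(r)$. In that case this is possible in polynomial time, with empirically white outputs.*

*Proof.* The positive part of (a) is (3) with $\gamma$ small. For the negative parts we may assume $\varepsilon>0$ and $\Gamma(r)<\infty$. Apply Theorem 1 with $|U|=\min\{n,\lfloor(\varepsilon n-1)/\Gamma(r)\rfloor\}$. The positive part of (b) is proved in Appendix B. ∎

## 4 An Algorithm Based on Output Moments

### 4.1 Relaxed families of directions

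Put $Z=R^{-1/2}S$ and $q_a=R^{1/2}e_a$. Then $Z$ is white, $S_a=q_a\cdot Z$, $|q_a|=1$, and $\sum_aq_aq_a^T=R$. Write $P_a=q_aq_a^T$.

For a tuple $\alpha$ of positive integers, possibly empty, define

$$m_\alpha(u)=\prod_iE(u\cdot Z)^{\alpha_i},\qquad m_\alpha(r)=\prod_i\int y^{\alpha_i}\,r(dy).$$

The first is a polynomial in $u\in\mathbb R^n$ of degree $|\alpha|=\sum_i\alpha_i$, and $m_\alpha(q_a)=m_\alpha(r_a)$.

A *pair of degree $k$* consists of two linear functionals $\tilde E_0,\tilde E_1$ on polynomials in $u$ of degree at most $k$. Each is nonnegative on squares and vanishes on multiples of $|u|^2-1$. Their sum $\tilde E$ satisfies

$$\tilde E1=1,\qquad \tilde E[uu^T]\preceq(\Lambda/n)I_n. \tag{4}$$

These are the pseudo-expectations of the sum-of-squares method. If $\Lambda=1$, comparing traces gives $\tilde E[uu^T]=I_n/n$.

Every set $U$ of sources gives a *true pair*,

$$\tilde E_1p=\frac1n\sum_{a\in U}p(q_a),\qquad \tilde E_0p=\frac1n\sum_{a\notin U}p(q_a). \tag{5}$$

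With each pair we associate an operator on symmetric matrices,

$$\mathcal T(M)=\frac n\Lambda\,\tilde E_1[(u^TMu)\,uu^T]. \tag{6}$$

It is positive semidefinite and has trace at most $n$. The quantity $\|\mathcal T\|_F^2$ is of order $n$ when $\tilde E_1$ averages over an orthonormal basis, and of order one when it averages over the sphere. A small norm thus means that the directions are widely spread.

**Lemma 1.** *Fix $\delta,\delta'\in(0,1)$ and $\Lambda$. There are $c>0$ and a randomized polynomial-time procedure that maps a pair of degree at least $8$ to at most $n/c$ unit vectors, with the following property. With probability at least $1-1/n$, all but $\delta'n$ of the indices with $\langle P_a,\mathcal TP_a\rangle\ge\delta$ satisfy $|v\cdot q_a|\ge c$ for some returned vector $v$.*

The proof is in Appendix A.

### 4.2 Algorithm $(A_k)$

Let $\mathcal B$ be the set of vectors $\beta=(\beta_{\iota\alpha})$, indexed by $\iota\in\{0,1\}$ and $|\alpha|\le k$, with entries in $4^{-k}\mathbb Z\cap[-k^{2k},k^{2k}]$. There are $2^{k+1}$ coordinates, and $|\mathcal B|$ does not depend on $n$.

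1. Whiten $n^{6k}$ observations by their sample second moment matrix $\hat\Sigma$. Form the empirical polynomials $\hat m_\alpha(u)$ from the whitened sample.
2. For each $\beta\in\mathcal B$, find a pair of degree $k$ that minimizes, within $2^{-k}$, the Euclidean norm of
$$\big(\mathcal T/\sqrt n,\ (\tilde E_\iota\hat m_\alpha-\beta_{\iota\alpha})_{\iota,\alpha}\big). \tag{7}$$
3. Apply Lemma 1 to each resulting pair, with $\delta=1/(2k^2)$ and $\delta'=1/(k|\mathcal B|)$. Return all the filters $\hat\Sigma^{-1/2}v$.

Step 2 is a convex program over a bounded semidefinite feasible set of size $n^{O(k)}$. Giving each functional half of the uniform measure on the sphere yields a relative interior point, at inverse-polynomial distance from the relative boundary. The ellipsoid method therefore solves the program in polynomial time.

## 5 Analysis of the Algorithm

We shall show that widely spread directions cannot imitate the moments of the sources unless the MI is large.

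In Sections 5.1–5.3 we consider a sequence of source vectors and pairs, with both $n$ and the degree tending to infinity. We assume that, for a probability $\pi$ on $\{0,1\}\times\mathcal R$,

$$\|\mathcal T\|_F^2=o(n),\qquad \tilde E_\iota m_\alpha\to\sum_r\pi(\iota,r)\,m_\alpha(r)\quad\text{for all }\iota,\alpha. \tag{8}$$

We also assume that the fraction of sources with law $r$ tends to $\pi(0,r)+\pi(1,r)$.

For a polynomial $p(u)$ with random coefficients, write $L_\iota p=E\tilde E_\iota p$ and $L=L_0+L_1$. These functionals are nonnegative on squares, so they satisfy the Cauchy–Schwarz inequality. Iterating it gives, for $N$ a power of two,

$$|L_\iota[f_1\cdots f_N]|\le\prod_{i=1}^N(L_\iota f_i^N)^{1/N}. \tag{9}$$

Every polynomial used below has a fixed degree, so the degree restriction is eventually met.

### 5.1 Conditional cumulants

Let $\theta_t=tZ+B_t$, where $B$ is an independent Brownian motion. The conditional law of $Z$ given $\theta_t=\theta$ is proportional to $e^{\theta\cdot z-t|z|^2/2}P_Z(dz)$. Denote its expectation by $E_t$ and its covariance by $C$.

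Let $\kappa_j$ be the $j$-th conditional cumulant of $y=u\cdot Z$. It is a polynomial in $u$ whose coefficients are smooth in $\theta$. Writing $\nabla$ for the gradient in $\theta$ and $\partial_u=u\cdot\nabla$, we have

$$\kappa_2=u^TCu,\qquad \kappa_{j+1}=\partial_u\kappa_j.$$

Let $Z^1,Z^2,\dots$ be *replicas*, that is, independent draws from the conditional law. A product of conditional moments of $y$ is the conditional expectation of a monomial in the $u\cdot Z^j$. Each replica has the unconditional law of $Z$. Hence (8) and (9) give the following bound.

**(M)** *The value of $L_\iota$ on any fixed polynomial in the conditional moments of $y$ and in $\xi=u\cdot B_t/\sqrt t$ is bounded uniformly in $n$ and $t$.*

**Lemma 2.** *For each $0<\tau\le1/2$ there are times $t=t_n\in[\tau,2\tau]$ at which $L_1\kappa_j^2\to0$ for every $j\ge3$.*

*Proof.* We first choose the time. For a polynomial $f(Z)$, the filtering equation is $dE_tf=\nabla E_tf\cdot d\bar B_t$, where $\bar B$ is the innovation Brownian motion. All quantities involved have finite moments. Itô's formula gives $\int_0^1E\|C\|_F^2\,dt\le n$, and

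$$\int_0^1E|\nabla E_ty^2|^2dt=E\big[(E_ty^2)^2\big]_{t=1}-|u|^4,\qquad 6\int_0^1E[\kappa_1^2|\nabla\kappa_1|^2]\,dt=E[\kappa_1^4]_{t=1}.$$

These are identities between polynomials in $u$, so we may apply $\tilde E_1$ to them. Since $\nabla\kappa_2=\nabla E_ty^2-2\kappa_1\nabla\kappa_1$, property (M) gives $\int_0^1L_1|\nabla\kappa_2|^2dt=O(1)$. The integrands are nonnegative. Hence some $t\in[\tau,2\tau]$ satisfies

$$E\|C\|_F^2=O(n),\qquad L_1|\nabla\kappa_2|^2=O(1). \tag{10}$$

Here and below the constants may depend on $\tau$.

Gaussian integration by parts in $B_t$ gives

$$L_1[f\,\partial_ug]=L_1[f^*g],\qquad f^*=\xi f/\sqrt t-\partial_uf, \tag{11}$$

whenever the coefficients of $f$ and $g$ are polynomials in the conditional moments of $Z$. By (M), $L_1(\kappa_j^*)^2=O(1)$ for each $j$.

Let $M_i$ be an orthonormal eigenbasis of $\mathcal T$, with eigenvalues $\lambda_i$. Put $c_i=\langle M_i,C\rangle$, so that $\kappa_2=\sum_ic_i\,u^TM_iu$. For a fixed $\lambda>0$ define

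$$V=\sum_{\lambda_i>\lambda}c_i\,u^TM_iu,\qquad Q=\sum_{\lambda_i>\lambda}\frac{(u^TM_iu)^2}{\lambda_i}.$$

By (11),

$$L_1\kappa_3^2=L_1[\kappa_3^*(\kappa_2-V)]+L_1[\kappa_3\,\partial_uV]. \tag{12}$$

Equations (6) and (10) give

$$L_1(\kappa_2-V)^2=\frac\Lambda n\sum_{\lambda_i\le\lambda}\lambda_iEc_i^2=O(\lambda).$$

The first term of (12) is therefore $O(\sqrt\lambda)$.

For the second term, $\partial_uV=\sum_{\lambda_i>\lambda}(u^TM_iu)(u\cdot\nabla c_i)$. The Cauchy–Schwarz inequality and (4) give

$$\big(L_1[\kappa_3\,\partial_uV]\big)^2\le L_1[\kappa_3^2Q]\cdot\frac\Lambda n\sum_i\lambda_iE|\nabla c_i|^2=L_1[\kappa_3^2Q]\cdot L_1|\nabla\kappa_2|^2.$$

The last factor is bounded by (10). By (8),

$$\tilde E_1Q=\frac\Lambda n\,\#\{i:\lambda_i>\lambda\}\le\frac{\Lambda\|\mathcal T\|_F^2}{n\lambda^2}\to0.$$

Both $Q$ and $|u|^4/\lambda-Q$ are sums of squares, because $\sum_i(u^TM_iu)^2=|u|^4$. So is their product, and hence $\tilde E_1Q^2\le\tilde E_1Q/\lambda\to0$. It follows that

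$$L_1[\kappa_3^2Q]\le(L_1\kappa_3^4)^{1/2}(\tilde E_1Q^2)^{1/2}\to0.$$

Letting $n\to\infty$ and then $\lambda\to0$ in (12) proves the case $j=3$.

Finally, (11) gives $L_1\kappa_{j+1}^2=L_1[\kappa_{j+1}^*\kappa_j]=O\big((L_1\kappa_j^2)^{1/2}\big)$. The other cases follow by induction. ∎

### 5.2 Passing to probability laws

Fix $\tau$ and the times of Lemma 2. Although the pairs need not be measures, their limit describes true random variables.

**Lemma 3.** *Along a subsequence, there are a random label $z\in\{0,1\}$ and random laws $\rho,\nu$ with the following properties.*

*(a) $(z,\rho)\sim\pi$ and $E[\nu\mid z,\rho]=\rho$.*

*(b) If $y_1,y_2,\dots$ are independent draws from $\nu$, then for every polynomial $p$,*

$$L_\iota\,p(u\cdot Z^1,u\cdot Z^2,\dots)\to E[1_{z=\iota}\,p(y_1,y_2,\dots)].$$

*(c) Almost surely on $\{z=1\}$, the law $\nu$ is Gaussian.*

*Proof.* Take independent copies $\theta^i$ of $\theta_t$, and replicas $Z^{ij}$ given each $\theta^i$. By (9), we can pass to a subsequence along which $L_0$ and $L_1$ converge on every polynomial in the variables $u\cdot Z^{ij}$.

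We use Nussbaum's theorem (Nussbaum 1965). A linear functional on polynomials in finitely many variables is integration against a unique measure if it is nonnegative on squares and the even moments $s_{2p}$ of each variable satisfy $\sum_ps_{2p}^{-1/(2p)}=\infty$. Here $s_{2p}^{1/(2p)}=O(p)$, by (8) and the exponential moments. Together with Kolmogorov's extension theorem, the two limits thus define the joint law of a label $z$ and an array $(y_{ij})$.

By uniqueness, the law of the array given $z$ is invariant under permutations of the rows, and under separate permutations within rows. Apply de Finetti's theorem within rows and then across rows (Aldous 1985). There are random laws $\nu_i$ such that, given all of them, the entries are independent with $y_{ij}\sim\nu_i$. The $\nu_i$ are in turn independent draws from a random directing measure. Let $\rho$ be the mean of that measure, and let $\nu=\nu_1$. This gives (b) and $E[\nu\mid z,\rho]=\rho$.

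Given $(z,\rho)$, the first column is an independent sample from $\rho$. Its mixed moments on $\{z=\iota\}$ are the limits in (8). Uniqueness in the theorems of Nussbaum and de Finetti gives $(z,\rho)\sim\pi$.

By (b) and Lemma 2, all cumulants of $\nu$ of order at least three vanish almost surely on $\{z=1\}$. This proves (c). ∎

### 5.3 A lower bound for the MI

**Lemma 4.** *If $\Lambda=1$, then along this subsequence*

$$\liminf\frac{I(S)}n+\tau\ \ge\ E\,D[\nu\,\|\,\rho]\ \ge\ \sum_r\pi(1,r)\,\Gamma(r). \tag{13}$$

*Proof.* The second inequality follows from (2) and Lemma 3, by conditioning on $z=1$ and $\rho=r$.

For the first, note that $Z=S$. Let $Y_x=\sqrt x\,S+G$, with an independent $G\sim N(0,I_n)$. For a scalar law $r$, let $i_s(r)=I(y;\sqrt s\,y+g)$, where $y\sim r$ and $g\sim N(0,1)$ are independent. Data processing gives $I(Y_s)\le I(S)$, so

$$I(S;Y_s)=\sum_ai_s(r_a)-I(Y_s)\ge\sum_ai_s(r_a)-I(S).$$

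Also $I(S;\theta_t)\le\frac n2\log(1+t)\le n\tau$. By the chain rule,

$$I(S)+n\tau\ge\sum_ai_s(r_a)-I(S;Y_s\mid\theta_t). \tag{14}$$

Let $\hat S=E[S\mid Y_x,\theta_t]$ and $e_n(x)=E|S-\hat S|^2/n\le1$. The formula of Guo et al. (2005) gives

$$\frac1nI(S;Y_s\mid\theta_t)=\frac12\int_0^se_n(x)\,dx.$$

Regard $S$ as the first replica. Let $p$ be any polynomial in $u\cdot Y_x,\ u\cdot Z^2,\ u\cdot Z^3,\dots$ The vector $S-\hat S$ has conditional mean zero given $Y_x$, $\theta_t$ and the other replicas. Since $\tilde E[uu^T]=I_n/n$,

$$L(u\cdot S-p)^2=e_n(x)+L(u\cdot\hat S-p)^2\ge e_n(x).$$

After averaging over $G$, Lemma 3(b) shows that the left side converges to

$$E\big(y_1-p(\sqrt x\,y_1+g,\,y_2,\,y_3,\dots)\big)^2.$$

These variables have exponential moments, so polynomials are dense in the corresponding $L^2$ space. Moreover, $y_2,y_3,\dots$ determine $\nu$. Taking the infimum over $p$ gives

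$$\limsup e_n(x)\le E\,\mathrm{Var}(y_1\mid\sqrt x\,y_1+g,\ \nu).$$

By the reverse Fatou lemma and the scalar form of the same formula, $\limsup I(S;Y_s\mid\theta_t)/n\le E\,i_s(\nu)$. Hence (14) yields

$$\liminf\frac{I(S)}n+\tau\ge E\,i_s(\rho)-E\,i_s(\nu)=E\,D\big[\nu*N(0,1/s)\,\|\,\rho*N(0,1/s)\big].$$

The equality uses $E[\nu\mid\rho]=\rho$. Now let $s\to\infty$, and apply Fatou's lemma and the lower semicontinuity of the divergence. ∎

### 5.4 Proof of Theorem 2

Assume the hypotheses of part (i) or of part (ii). In case (i), call a set $U$ *too large* if

$$\sum_{a\in U}\min\{\Gamma(r_a),1/\gamma\}>I(S)+\gamma n/2.$$

In case (ii), call it too large if $|U|>\gamma n/2$.

Let $b_{\iota\alpha}(U)$ be the value of $\tilde E_\iota m_\alpha$ for the true pair (5). For an arbitrary pair of degree $k$, put

$$\Phi_U=\big(\mathcal T/\sqrt n,\ (\tilde E_\iota m_\alpha-b_{\iota\alpha}(U))_{\iota,\,|\alpha|\le k}\big).$$

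**Lemma 5.** *For all sufficiently large even $k$, we have $\|\Phi_U\|\ge1/k$ for every $n\ge k$, every source vector satisfying these hypotheses, every too large set $U$, and every pair of degree $k$.*

*Proof.* Otherwise there are counterexamples with $k\to\infty$. Pass to a subsequence along which the empirical law of $(1_{a\in U},r_a)$ converges to some $\pi$. Then (8) holds. Take $\tau=\gamma/4$.

In case (i), the definition of a too large set shows that $I(S)/n$ is bounded and that

$$\sum_r\pi(1,r)\Gamma(r)\ge\limsup I(S)/n+\gamma/2.$$

This contradicts (13).

In case (ii), $\nu$ has bounded support by Lemma 3(a). It is therefore a point mass on $\{z=1\}$, and $L_1\kappa_2\to0$. Put $F=n\tilde E_1[uu^T]\preceq\Lambda I_n$ and $\bar C=EC\preceq I_n$. Then $\liminf\mathrm{tr}F/n\ge\gamma/2$ and $\mathrm{tr}(F\bar C)=o(n)$.

Let $h$ denote differential entropy. Since $\det R\le1$,

$$\tfrac12\log\det(2\pi e\,\bar C)\ge h(Z\mid\theta_t)\ge h(S)-n\tau=\sum_ah(r_a)-I(S)-n\tau\ge-O(n).$$

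On the other hand, $\log\bar C\preceq0$ and Jensen's inequality give

$$\Lambda\log\det\bar C\le\mathrm{tr}(F\log\bar C)\le\mathrm{tr}F\cdot\log\frac{\mathrm{tr}(F\bar C)}{\mathrm{tr}F}.$$

Thus $n^{-1}\log\det\bar C\to-\infty$, a contradiction. ∎

Fix a large even $k$. We first control the sampling error. Since $E|Z|^{2j}=O(n^j)$, the empirical moment tensors of $Z$ up to order $k$ have mean squared error $O(n^{-5k})$. With probability tending to one, all these errors are at most $n^{-2k}$.

The whitened observations equal $O\hat R^{-1/2}Z$, where $\hat R$ is the sample second moment matrix of $Z$ and $O$ is orthogonal. Program (7) is rotation invariant, so we may use coordinates in which $O=I_n$. The tensors representing $\hat m_\alpha$ and $m_\alpha$ then differ by $O(n^{k/2-2k})$ in Frobenius norm. Every pair has values in $[-1,1]$ on monomials, so

$$\tilde E_\iota(\hat m_\alpha-m_\alpha)=O(n^{-k})\quad\text{uniformly over all pairs.} \tag{15}$$

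Also, the filter obtained from a unit vector $v$ has correlation $v\cdot q_a+o(1)$ with $S_a$.

Let $\mathcal T_\beta$ be the operator found in Step 2, and set

$$U_0=\{a:\ \langle P_a,\mathcal T_\beta P_a\rangle<\delta\ \text{ for all }\beta\in\mathcal B\},\qquad\delta=1/(2k^2).$$

Suppose that $U_0$ is too large. For large $k$, the exponential moments give $|b_{\iota\alpha}(U_0)|\le k^{2k}$. Hence some $\beta\in\mathcal B$ is within $2^{-k-1}$ of $b(U_0)$.

The values of $\Phi_{U_0}$ over all pairs form a compact convex set. Consider three of its points: the point $\phi_0$ of least norm, the value $\phi$ at the pair computed for this $\beta$, and the value $\phi^*$ at the true pair of $U_0$. The last of these is

$$\phi^*=\Big(\frac1{\Lambda\sqrt n}\sum_{a\in U_0}P_a\otimes P_a,\ 0\Big),\qquad\|\phi^*\|^2\le\frac{\mathrm{tr}R^2}{\Lambda^2n}\le1.$$

By (15), $\|\phi\|\le\|\phi_0\|+3\cdot2^{-k}$ for large $n$. Every point $\psi$ of the convex set satisfies $\langle\phi_0,\psi\rangle\ge\|\phi_0\|^2$. Consequently

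$$\|\phi-\phi_0\|^2\le\|\phi\|^2-\|\phi_0\|^2\le9\cdot2^{-k}.$$

By Lemma 5, for large $k$,

$$\langle\phi,\phi^*\rangle\ge\|\phi_0\|^2-\|\phi-\phi_0\|\ge k^{-2}-3\cdot2^{-k/2}>\delta.$$

But the definition of $U_0$ gives

$$\langle\phi,\phi^*\rangle=\frac1{\Lambda n}\sum_{a\in U_0}\langle P_a,\mathcal T_\beta P_a\rangle\le\delta.$$

Hence $U_0$ is not too large.

By Lemma 1, Step 3 returns $O(n)$ filters. With probability tending to one, they weakly recover all but $n/k$ of the sources outside $U_0$. Taking $k\ge2/\gamma^2$ proves both parts of Theorem 2. ∎

## 6 Examples

### 6.1 Values of $\Gamma$

**Bounded sources.** The Gaussian components of a bounded law must be point masses. Thus $\Gamma(r)$ is the Shannon entropy of $r$, which is infinite unless $r$ is discrete. For binary signals with equal probabilities, $\Gamma=\log2$. Corollary 1 then says that the guaranteed fraction equals the joint entropy in bits per source. For uniform noise and sinusoids of uniform phase, $\Gamma=\infty$, and Theorem 2(ii) applies.

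If $r$ has a density of finite entropy, a representation with $P(\sigma=0)>0$ has infinite cost. Therefore

$$\Gamma(r)=h(r)-\sup\tfrac12E\log(2\pi e\sigma^2), \tag{16}$$

where the supremum is over all representations $m+\sigma g\sim r$.

**Bounded signals in Gaussian noise.** Let $r$ be the law of a bounded variable plus independent $N(0,s)$ noise. Its tails force $\sigma^2\le s$ in every representation. Hence $\Gamma(r)=h(r)-\frac12\log(2\pi es)$, the information transmitted through the noise.

**Gaussian scale mixtures.** Let $r$ be the law of $\sigma_0g$, with $E\log\sigma_0$ finite. In any other representation, comparing characteristic functions gives $Ee^{-x\sigma^2}\ge Ee^{-x\sigma_0^2}$ for all $x>0$. Since $\log v=\int_0^\infty(e^{-x}-e^{-xv})\,dx/x$, the scale $\sigma_0$ attains the supremum in (16). For the Laplace law, $\sigma_0^2$ is exponential with mean one, and

$$\Gamma=\tfrac12(1+\gamma_{\rm E}-\log\pi)\approx0.216,$$

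where $\gamma_{\rm E}$ is Euler's constant.

### 6.2 Why the recovery is only weak

The constant $c$ cannot in general be close to one, even if the list is allowed to have polynomial length. Let $\eta_a$ be uniform with mean zero and variance one, and let $g_a$ be standard Gaussian, all independent. Take the uncorrelated sources $(\eta_a\pm g_a)/\sqrt2$, with common law $r$. By Section 6.1,

$$\Gamma(r)-I(S)/n=\tfrac12\big(\log2+h(\eta_1)-h(g_1)\big)>0.$$

These sources lie below the threshold. Yet their joint law is invariant under rotations of the vector $(g_a)$. If $A$ is a uniformly random rotation of this kind, the filters are independent of $A$. With high probability, no polynomial-length list then attains a correlation above $1/\sqrt2+o(1)$ with any source.

## 7 Conclusion

For uncorrelated sources with symmetric marginals from a fixed finite family with exponential moments, hiding a source with law $r$ costs asymptotically $\Gamma(r)$ nats of MI. The price is the same against polynomial-time algorithms as against unlimited computation. For bounded sources of finite differential entropy, no bounded MI per source hides a positive fraction of them, even under well-conditioned correlation. This gives a quantitative form to the observation of Yang and Amari (1997) that dependent sources can be extracted with the help of a final selection.

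The algorithm establishes what is possible and is not a practical learning rule. Its degree comes from a compactness argument, and we prove nothing about on-line gradient methods. Three questions remain open: explicit bounds on $k$ and $c$, the exact price for asymmetric marginals, and the polynomial-time threshold for correlated sources with unbounded marginals.

## 8 Appendices

### 8.1 Appendix A: proof of Lemma 1

For a unit vector $v$, put $K_v=\mathcal T(vv^T)$. This matrix is positive semidefinite with trace at most one, and $\langle K_v,P_a\rangle=v^T\mathcal T(P_a)v$. Call $a$ *good* if $\langle P_a,\mathcal TP_a\rangle\ge\delta$.

*A list of polynomial length.* Let $\mathbb E=(n/\Lambda)\tilde E_1$, so that $\mathbb E[uu^T]\preceq I_n$. Let $\mathbb E'$ be a copy acting on a variable $u'$. Their product is nonnegative on squares, because its moment matrix is a Kronecker product.

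For any orthonormal basis $M_i$ of the symmetric matrices and any unit vector $b$,

$$\sum_i|\mathcal T(M_i)b|^2=\mathbb E\mathbb E'[(u\cdot u')^3(b\cdot u)(b\cdot u')]\le\mathbb E\mathbb E'[(u\cdot u')^2(b\cdot u)^2]\le1.$$

The first inequality uses $2fg\le f^2+g^2$ with $f=(u\cdot u')(b\cdot u)$ and $g=(u\cdot u')^2(b\cdot u')$. It also uses the fact that $|u|^2|u'|^2-(u\cdot u')^2$ is a sum of squares.

Draw a standard Gaussian element $G$ of the space of symmetric matrices. Let $v$ be a top eigenvector of $\mathcal T(G)$. For a good $a$, write $G=gP_a+G'$, where $g\sim N(0,1)$ is independent of $G'$.

A Gaussian series $\sum_ig_iN_i$ of symmetric matrices with $\sum_iN_i^2\preceq I_n$ has operator norm above $s$ with probability at most $2ne^{-s^2/2}$ (Tropp 2012). Hence $\|\mathcal T(G')\|_{\rm op}\le s:=\sqrt{2\log4n}$ with probability at least $1/2$. If in addition $g\ge4s/\delta$, comparing the Rayleigh quotients of $v$ and $q_a$ gives

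$$\langle K_v,P_a\rangle\ge\delta-2s/g\ge\delta/2. \tag{17}$$

This event has probability $n^{-O(1/\delta^2)}$. After polynomially many draws, with probability at least $1-1/n$, the list of matrices $K_v$ contains one satisfying (17) for every good $a$.

*Reduction to linear length.* We use the greedy rule of optimal design (Wynn 1970). Put $\eta=\delta^2/8$, and start with the identity operator $\mathcal D$ on symmetric matrices. While some listed $K$ has $\langle K,\mathcal D^{-1}K\rangle>\eta$, select it and add $K\otimes K$ to $\mathcal D$. Repetitions are allowed. After $m$ selections $K_1,\dots,K_m$,

$$\log\det\mathcal D\ge m\log(1+\eta)\ge m\eta/2.$$

The eigenvectors of $\mathcal T$ with eigenvalue above $\sqrt\eta/2$ span a space of dimension $d\le2n/\sqrt\eta$. Each $K_v$ has norm at most one, and its component outside this space has squared norm at most $\eta/4$. Bounding the determinant by those of the two diagonal blocks gives

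$$\log\det\mathcal D\le d\log(1+m/d)+m\eta/4\le\sqrt{dm}+m\eta/4.$$

The selection therefore stops with $m\le m_0n$, where $m_0=32\eta^{-5/2}$.

At termination, (17) and the Cauchy–Schwarz inequality give, for every good $a$,

$$2\eta=\delta^2/4\le\eta\,\langle P_a,\mathcal DP_a\rangle=\eta\Big(1+\sum_j\langle K_j,P_a\rangle^2\Big).$$

Thus $\sum_j\langle K_j,P_a\rangle^2\ge1$. On the other hand, $\sum_a\sum_j\langle K_j,P_a\rangle\le\Lambda m_0n$. All but $\delta'n$ indices therefore satisfy $\sum_j\langle K_j,P_a\rangle\le1/\mu$, where $\mu=\delta'/(\Lambda m_0)$. Each good index among them has $\langle K_j,P_a\rangle\ge\mu$ for some $j$.

Return the eigenvectors of all the $K_j$ with eigenvalue at least $\mu/2$. There are at most $2m_0n/\mu$ of them. If $\langle K_j,P_a\rangle\ge\mu$, the smaller eigenvalues contribute at most $\mu/2$ to this quantity. Since $\mathrm{tr}K_j\le1$, some returned eigenvector satisfies $(v\cdot q_a)^2\ge\mu/2$. ∎

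### 8.2 Appendix B: a single de-mixing matrix

Let $\varepsilon<\Gamma(r)$ in Corollary 1. In whitened coordinates, Theorem 2 gives $O(n)$ unit vectors that weakly recover a positive fraction of the sources. The $q_a$ are orthonormal, so each vector does this for only a bounded number of sources. Hence a positive fraction of the sources can be matched to distinct vectors.

Split the list into a bounded number of groups of at most $n$ vectors. Let $V$ have the vectors of a random group as its rows, padded with zero rows. Define

$$\mathcal M(V)=\max_\sigma\frac1n\sum_a|(Vq_a)_{\sigma(a)}|,$$

where $\sigma$ ranges over permutations. Then $E\mathcal M(V)\ge2c_1$ for a constant $c_1>0$. The function $\mathcal M$ is a norm, and it is bounded by the nuclear norm divided by $n$.

Set the singular values of $V$ above $1/c_1$ to zero, and call the result $V_1$. The nuclear norm of $V-V_1$ is at most $c_1\|V\|_F^2\le c_1n$, so $E\mathcal M(V_1)\ge c_1$.

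The singular values of $c_1V_1$ lie in $[0,1]$. Replace each by a random sign with that mean. This gives an orthogonal matrix $O$ with conditional mean $c_1V_1$, and Jensen's inequality gives $E\mathcal M(O)\ge c_1^2$. The matrix $W=O\hat\Sigma^{-1/2}$ proves the positive part of Corollary 1(b). ∎
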